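# The Optimal Trade-off Between Coherence and Noise Amplification for Nearly Orthogonal Preconditioners of Gaussian Matrices at a Fixed Sampling Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preconditioning can lower the mutual coherence of a sampling matrix, but it may enlarge the relative noise by the condition number $\kappa$ of the preconditioner. For $m\times n$ Gaussian matrices with $m/n\to\rho\in(0,1)$, we determine the least coherence attainable when $\nu=(\kappa^2-1)/(\kappa^2+1)$ is small. With high probability, and up to a factor that tends to one as $\nu\to0$, it equals
$$\max\Big\{2\sqrt{(\log n)/m}-\nu,\ \ 2\sqrt{\log(\min\{1/\nu,\sqrt n\})/m}\Big\}.$$
The lower bound covers every preconditioner, and a closed-form preconditioner attains it when $\nu\le1/\sqrt{\log n}$. In the same regime we study multiple orthogonal least squares with a fixed number $s$ of selections per iteration. Under the best preconditioner, the sharp threshold for finding a correct index in every iteration, for all $K$-sparse signals, is $m=K^2\min\{4\log(1/\nu),(\log n)/s\}$.

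**Index Terms.** Compressive sensing, ghost imaging, preconditioning, mutual coherence, condition number, multiple orthogonal least squares (mOLS).

## I. Introduction

### A. Sparse Recovery in Ghost Imaging

Ghost imaging via sparsity constraint estimates a $K$-sparse object $x\in\mathbb R^n$ from $m<n$ detector readings
$$y_0=\Psi x+v,$$
where $v$ is noise. Many recovery guarantees depend on the columns $\psi_i$ of $\Psi$ through the mutual coherence
$$\mu(\Psi)=\max_{i\ne j}\frac{|\langle\psi_i,\psi_j\rangle|}{\|\psi_i\|_2\|\psi_j\|_2}.$$
For a Gaussian matrix, this is about $2\sqrt{(\log n)/m}$ [7].

### B. Preconditioning

A preconditioner $P$ replaces $(\Psi,y_0)$ by $(P\Psi,Py_0)$. Tong, Wang and Han [1] proposed pseudo-inverse preconditioning (PIP), with $P=\Psi^\top(\Psi\Psi^\top)^{-1}$. For Gaussian $\Psi$ they gave a coherence bound of order $\sqrt{(\log n)/m}$.

The noise is transformed as well. If $P$ has condition number $\kappa$, then
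$$\frac{\|Pv\|_2}{\|P\Psi x\|_2}\le\kappa\,\frac{\|v\|_2}{\|\Psi x\|_2},$$
with equality for some $x\in\mathbb R^n$ and $v$. At sampling rate $\rho$, the condition number of PIP tends to $(1+\sqrt\rho)/(1-\sqrt\rho)$, which is about $5.8$ for $\rho=1/2$. The authors of [1] report only a marginal gain from regularizing PIP. They leave open the design and analysis of a more effective preconditioner that tolerates noise.

Among earlier works, Elad [3] iteratively shrinks the large Gram entries, and Lu *et al.* [4] minimize the coherence numerically. Chen and Peng [5] analyze row orthonormalization of random matrices. Closest to our question, Sasmal *et al.* [6] give a convex formulation with a constraint on the condition number and explore the trade-off by simulation. To our knowledge, this trade-off has not been determined for a random ensemble.

We determine it for Gaussian matrices at a fixed sampling rate and $\kappa$ close to one. The answer has two sides.

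i) **Construction:** Every fixed $\kappa>1$ permits coherence $O(1/\sqrt m)$. A closed-form preconditioner with $\kappa\to1$ already improves on PIP by an unbounded factor.

ii) **Optimality:** For each small budget $\kappa-1$, a lower bound for all preconditioners matches our constructions, including the leading constant.

### C. Reconstruction by mOLS

The PmOLS algorithm of [1] applies mOLS [2] to the preconditioned system. It is guaranteed in [1] to recover all $K$-sparse signals when $m\gtrsim K^2\log n$, and that paper argues that this order cannot be substantially improved. Rauhut [12] gave earlier obstructions to uniform greedy recovery without preconditioning.

We show that, at a fixed sampling rate, a nearly orthogonal preconditioner can replace $\log n$ by a constant. We also find the sharp threshold for success in every iteration as a function of the small noise budget.

### D. Organization

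Section II fixes notation and collects the lemmas. Section III states the theorems, Section IV discusses their consequences, and Section V concludes. The longer proofs are in the appendices.

## II. Preliminaries

### A. Notations and Definitions

Throughout, $\Psi\in\mathbb R^{m\times n}$ has i.i.d. $\mathcal N(0,1/m)$ entries, $n\to\infty$, and $m/n\to\rho\in(0,1)$. "With high probability" (w.h.p.) means with probability tending to one. The constants $C,c>0$ depend only on $\rho$ and on any parameters shown as subscripts. The parameters $\nu,t,\alpha$ are deterministic and may vary with $n$. Logarithms are natural.

For a matrix, $\|\cdot\|_2$ is the spectral norm, $\|\cdot\|_{\max}$ the largest modulus of an entry, and $\|\cdot\|_{\rm off}$ the largest modulus of an off-diagonal entry. The entrywise product is $\circ$, and $Z$ is an $n\times n$ matrix of independent standard normals. The isometry constant $\delta_k(\Phi)$ is the least $\delta$ such that $|\|\Phi u\|_2^2-1|\le\delta$ for all $k$-sparse unit vectors $u$.

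Put $q=\lceil\log n\rceil$ and $[X]_p=(\mathbb E|X|^p)^{1/p}$. Markov's inequality gives
$$\Pr\{|X|>e[X]_q\}\le1/n.\tag{1}$$

**Definition 1 (Spread).** A preconditioner is a matrix $P$ with $m$ linearly independent columns. It may depend on $\Psi$. If its condition number is $\kappa$, its spread is $\nu(P)=(\kappa^2-1)/(\kappa^2+1)$. We write
$$\mu_\star(\nu)=\min\{\mu(P\Psi):\nu(P)\le\nu\}.$$

Thus $\kappa=1+\nu(P)+O(\nu(P)^2)$ for small spread. After scaling $P$, we have $P^\top P=I-E$ with $E$ symmetric and $\|E\|_2=\nu(P)$. Conversely, if $E$ is symmetric and $\|E\|_2<1$, then $(I-E)^{1/2}$ has spread at most $\|E\|_2$.

The Gram matrices before and after preconditioning are
$$G=\Psi^\top\Psi,\qquad G^E=G-\Psi^\top E\Psi.$$
Their diagonals satisfy
$$|G^E_{ii}-G_{ii}|\le\|E\|_2\,G_{ii}.\tag{2}$$

**Definition 2 (Excess matrix).** Let $g_{ij}=\sqrt m\,G_{ij}$ and $\eta_t(u)=\operatorname{sign}(u)\max\{|u|-t,0\}$. The excess matrix $H_t$ has zero diagonal and off-diagonal entries $\eta_t(g_{ij})/\sqrt m$.

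By construction, $\|G-H_t\|_{\rm off}\le t/\sqrt m$.

### B. Lemmas

**Lemma 1 (Gaussian matrices; [14, Ch. 9] and [7]).** W.h.p.:

(a) All $m$ singular values of $\Psi$ lie in $[c,C]$, and $\|G-I\|_{\max}\le C\sqrt{(\log n)/m}$.

(b) For a given sequence $k=o(n/\log n)$, we have $\delta_k(\Psi)=o(1)$.

(c) $\mu(\Psi)=(2+o(1))\sqrt{(\log n)/m}$.

We also use the following *row property*. Given $\psi_i$, the variables $g_{ij}$, $j\ne i$, are i.i.d. $\mathcal N(0,\|\psi_i\|_2^2)$. Call $\psi_i$ regular if $|\|\psi_i\|_2-1|\le m^{-1/4}$. This fails with probability at most $2e^{-c\sqrt m}$. For regular $\psi_i$, the events $\{|g_{ij}|>t\}$ and $\{t<|g_{ij}|\le t+1\}$ have conditional probabilities $1+o(1)$ times their standard normal values, uniformly in $0\le t\le3\sqrt{\log n}$.

**Lemma 2 (Maurey–Pisier inequality [15, Thm. 2.2]).** Let $z,z'$ be independent standard Gaussian vectors. Let $F$ be a locally Lipschitz matrix-valued map of polynomial growth with $\mathbb EF(z)=0$. For every seminorm $N$,
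$$[N(F(z))]_q\le\tfrac\pi2\,[N(DF(z)z')]_q .$$

We combine this with a standard comparison. Suppose that a centered Gaussian $n\times n$ matrix $X$, viewed as a vector, has covariance at most $\sigma^2I$. Then $\sigma Z$ is distributed as $X$ plus an independent centered matrix, so Jensen's inequality gives
$$[N(X)]_q\le\sigma[N(Z)]_q.\tag{3}$$

**Lemma 3 (Masked Gaussian matrices).** If a fixed $0/1$ matrix $A$ has at most $d$ ones in each row and column, then
$$[\|A\circ Z\|_2]_q\le C(\sqrt d+\sqrt{\log n}).$$

The bound on the expectation is due to Bandeira and van Handel [16, Thm. 3.1]. Gaussian concentration extends it to the $q$th moment, because $\|A\circ Z\|_2$ is a 1-Lipschitz function of $Z$.

**Lemma 4 (Norm of the excess).** Let $0\le t\le3\sqrt{\log n}$ and
$$h(t)=e^{-t^2/4}+\sqrt{(\log n)/n}.$$
With $\eta_t$ applied entrywise,
$$[\|\eta_t(Z)\|_2]_q\le C\sqrt n\,h(t),\qquad[\|H_t\|_2]_q\le Ch(t).$$

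*Proof:* See Appendix A. ∎

Norms of thresholded Gram matrices were studied for sparse principal component analysis by Deshpande and Montanari [8] and Fan and Montanari [9]. We give a direct proof because we need the exact exponent $1/4$ for growing $t$.

The next lemma is the main tool for removing the factor $\sqrt{\log n}$.

**Lemma 5 (Entrywise interpolation).** Fix $\theta\in(0,1)$. Let $B$ consist of $k\ge\theta m$ prescribed rows of $\Psi$, and let $M\in\mathbb R^{n\times n}$ be symmetric and independent of $B$. W.h.p. there is a symmetric $E\in\mathbb R^{k\times k}$ with
$$\|E\|_2\le C_\theta\|M\|_2,\qquad\|B^\top EB-M\|_{\max}\le C_\theta\|M\|_2/\sqrt n.$$

*Proof:* See Appendix B. ∎

**Lemma 6 (Persistence of large entries).** Fix $\xi\in(0,1)$. There is $\nu_1=\nu_1(\xi,\rho)>0$ with the following property. Let $n^{-1/2}\le\alpha\le\nu_1$ and $t=2(1-\xi)\sqrt{\log(1/\alpha)}$. W.h.p., for every symmetric $E$ with $\|E\|_2\le\alpha$ and every $i$, at least $n\alpha^{2-2\xi}$ indices $j\ne i$ satisfy
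$$t-1\le\sqrt m\,|G^E_{ij}|\le t+2.\tag{4}$$

*Proof:* The modulus of a standard normal lies in $(t,t+1]$ with probability at least $\sqrt{2/\pi}\,e^{-(t+1)^2/2}$. Since $(1-\xi)^2<1-\xi$, this exceeds $8\alpha^{2-2\xi}$ when $\nu_1$ is small. Moreover, $n\alpha^{2-2\xi}\ge n^\xi$. By the row property, Chernoff's bound and a union bound, w.h.p. every row has at least $2n\alpha^{2-2\xi}$ off-diagonal entries with $t<|g_{ij}|\le t+1$.

By Lemma 1(a), each row of $\Psi^\top E\Psi$ has length at most $C\alpha$. So at most $C^2\alpha^2m$ of its entries exceed $1/\sqrt m$ in modulus. For small $\nu_1$, this number is below $n\alpha^{2-2\xi}$. The remaining entries satisfy (4). ∎

## III. Preconditioning Under a Noise Budget

### A. The Shrinkage Preconditioner

We would like to subtract $H_t$ from the Gram matrix. Define
$$E_t=\Psi H_t\Psi^\top,\qquad P_t=(I-E_t)^{1/2}.$$
Shrinking large Gram entries is Elad's idea [3]. Here it is used once, and no iteration is required.

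**Theorem 1.** Let $\sqrt{2\log\log n}\le t\le2\sqrt{\log n}$. W.h.p. $P_t$ is well defined and
$$\mu(P_t\Psi)\le\frac{t+C}{\sqrt m},\qquad\nu(P_t)\le Ch(t).\tag{5}$$
If $t=\tau\sqrt{\log n}$ with $\tau\in(\sqrt2,2)$ fixed, then w.h.p. also
$$\nu(P_t)\le(2-\tau+o(1))\sqrt{(\log n)/m}.\tag{6}$$

*Proof:* See Appendix C. ∎

For example, the smallest permitted $t$ gives coherence at most $(1+o(1))\sqrt{2(\log\log n)/m}$ with condition number $1+O(1/\sqrt{\log n})$.

### B. The Optimal Coherence

Put
$$\Lambda(\nu)=\max\Big\{2\sqrt{\log n}-\nu\sqrt m,\ \ 2\sqrt{\log\min\{1/\nu,\sqrt n\}}\Big\}.$$

**Theorem 2.** For every $\varepsilon\in(0,1)$ there is $\nu_0=\nu_0(\varepsilon,\rho)>0$ such that, for every sequence $0\le\nu\le\nu_0$, w.h.p.
$$(1-\varepsilon)\frac{\Lambda(\nu)}{\sqrt m}\le\mu_\star(\nu)\le(1+\varepsilon)\frac{\Lambda(\nu)}{\sqrt m}.$$
If $\nu\le1/\sqrt{\log n}$, the upper bound is met by the identity or by some $P_t$.

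*Proof:* See Appendix D. ∎

To first order, the optimal coherence passes through three regimes.

| Spread $\nu$ | Optimal coherence |
|---|---|
| Up to $(2-\sqrt2)\sqrt{(\log n)/m}$ | $2\sqrt{(\log n)/m}-\nu$ |
| From there to $n^{-1/2+o(1)}$ | $\sqrt{2(\log n)/m}$ |
| Larger, with $\nu\to0$ | $2\sqrt{\log(1/\nu)/m}$ |

In the first regime, the obstruction is the single worst pair of columns. In the other two, every row of the Gram matrix has too many large entries to correct.

Since $\mu_\star$ is nonincreasing, every fixed $\kappa>1$ allows coherence $O(1/\sqrt m)$. This is the order of the Welch lower bound for arbitrary $m\times n$ matrices.

### C. Exact Recovery via PmOLS

Let $\Phi=P\Psi$ have columns $\phi_i$, and let $y=Py_0$. For the current index set $\mathcal S$, initially empty, let $\mathcal P^\perp_{\mathcal S}$ project onto the orthogonal complement of the span of $\Phi_{\mathcal S}$. Each iteration of mOLS adds the $s$ indices outside $\mathcal S$ with the largest scores
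$$|\langle\phi_i,\mathcal P_{\mathcal S}^\perp y\rangle|\,/\,\|\mathcal P_{\mathcal S}^\perp\phi_i\|_2 .$$
Following [1], [2], we call a run *successful* if every iteration adds an index of $T=\operatorname{supp}(x)$ until $T$ is exhausted. Put
$$\Theta=\min\{4\log(1/\nu),\ (\log n)/s\}.$$

**Theorem 3.** Fix an integer $s\ge1$ and $\varepsilon\in(0,1)$. There is $\nu_0=\nu_0(\varepsilon,\rho,s)>0$ such that, for every sequence $0\le\nu\le\nu_0$, the following hold w.h.p.

i) Let $K=\lfloor(1-\varepsilon)\sqrt{m/\Theta}\rfloor$. Some $P$ with $\nu(P)\le\nu$ makes the run successful for every nonzero $K$-sparse $x$ and every $v$ with $\|v\|_2\le(\varepsilon/5)\min_{i\in T}|x_i|$. When $v=0$, least squares on the selected set returns $x$ within $K$ iterations.

ii) Let $K=\lceil(1+\varepsilon)\sqrt{m/\Theta}\rceil$. For every $P$ with $\nu(P)\le\nu$, there is an $x$ with exactly $K$ nonzero entries for which the first iteration selects no correct index, even with $v=0$.

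*Proof:* See Appendix E. ∎

For $s=1$, one wrong selection prevents recovery in $K$ iterations. Hence $m=K^2\min\{4\log(1/\nu),\log n\}$ is the sharp threshold for uniform recovery in $K$ iterations. For $s\ge2$, part ii) concerns the success criterion above and does not exclude a repair in later iterations.

## IV. Discussion

### A. Comparison with the PIP Method

The regularized preconditioner of [1] is $Q_\lambda=\Psi^\top(\Psi\Psi^\top+\lambda I)^{-1}$, and $Q_0$ is PIP. Regularization does not remove the logarithm.

**Proposition 1.** For every deterministic sequence $\lambda\ge0$, w.h.p.
$$\mu(Q_\lambda\Psi)\ge(1-o(1))\sqrt{2(1-\rho)(\log n)/m}.$$

*Proof:* The Gram matrix of $Q_\lambda\Psi$ is distributed as $ODO^\top$, where $O$ is Haar orthogonal and independent of the diagonal matrix $D$. By Lemma 1(a), the $m$ nonzero entries of $D$ are within a constant factor of each other.

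Put $a=\operatorname{tr}D/n$. By concentration on the sphere, w.h.p. all diagonal entries are $(1+o(1))a$, and the first row has squared length
$$(1+o(1))\operatorname{tr}(D^2)/n\ge(1-o(1))a^2/\rho.$$
The off-diagonal part of this row has squared length at least $(1/\rho-1-o(1))a^2$, and its direction is uniform. Its largest coordinate is therefore w.h.p. $(1+o(1))\sqrt{2(\log n)/n}$ times its length. Dividing by $(1+o(1))a$ proves the claim. ∎

Thus, for fixed $0<\beta<(1-\rho)/2$, shrinkage beats the coherence of PIP with condition number only $1+O(n^{-\beta})$.

### B. Does Smaller Coherence Always Help?

Take $s=1$. As $\nu$ increases from $0$ to $n^{-1/4}$, Theorem 2 shows that the optimal coherence is halved. By Theorem 3, the largest uniformly recoverable sparsity does not change to first order. Lowering the coherence requires correcting only the extreme Gram entries. Improving recovery requires correcting about $K$ entries in every row.

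### C. Non-negative Patterns

The experiments in [1] use lifted patterns $\Psi_0=\Psi+c_0\mathbf 1\mathbf 1^\top$. Let $R$ have $m-1$ orthonormal rows perpendicular to $\mathbf 1$. Then $R\Psi_0=R\Psi$ is again Gaussian, and $\|Rv\|_2\le\|v\|_2$. Our theorems therefore apply to the lifted system once the mean reading is removed, with the spread measured on the remaining $m-1$ coordinates.

## V. Conclusion

For Gaussian matrices at a fixed sampling rate, we have found the least coherence available under a small bound on worst-case noise amplification. We have also found the corresponding success threshold of PmOLS for fixed $s$. In this regime, the results answer the design question of [1] and show that no preconditioner of the same spread does better to first order.

The results are asymptotic. We have not determined the exact constant for a fixed $\kappa>1$, or the trade-off when $m/n\to0$.

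## Appendix A: Proof of Lemma 4

A binomial variable $X$ satisfies $[X]_q\le C(\mathbb EX+q)$. For at most $2n$ variables, we also have $[\max_i|X_i|]_q\le(2n)^{1/q}\max_i[X_i]_q$, and $(2n)^{1/q}$ is bounded.

The map $Z\mapsto\eta_t(Z)$ is centered. Its derivative in the direction $Z'$ is almost surely $A\circ Z'$, where $A$ marks the entries with $|Z_{ij}|>t$. The largest row or column sum $d$ of $A$ satisfies
$$[d]_q\le C(ne^{-t^2/2}+\log n).\tag{7}$$
Lemma 2, followed by Lemma 3 conditionally on $Z$, proves the first bound.

The matrix $H_t$ is centered as well, because each $g_{ij}$ with $i\ne j$ has a symmetric distribution. Now let $A$ mark the off-diagonal entries with $|g_{ij}|>t$. By the row property, (7) holds for this $A$ too. Indeed, an irregular $\psi_i$ contributes at most $n(2e^{-c\sqrt m})^{1/q}=o(1)$ to the $q$th moment norm of the $i$th row sum.

Let $\Psi'$ be an independent copy of $\Psi$. The derivative of $H_t$ in the direction $\Psi'$ is
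$$A\circ(\Psi^\top\Psi'+\Psi'^\top\Psi).$$
Given $\Psi$, the Gaussian matrix $\Psi^\top\Psi'$ has covariance at most $(\|\Psi\|_2^2/m)I$. Apply Lemma 2, then (3) with the seminorm $X\mapsto\|A\circ X\|_2$, and then Lemma 3. This gives
$$[\|H_t\|_2]_q\le\pi[\|A\circ(\Psi^\top\Psi')\|_2]_q\le\frac C{\sqrt m}\big[\|\Psi\|_2(\sqrt d+\sqrt{\log n})\big]_q .$$
Since $[\|\Psi\|_2]_{2q}\le C$, the Cauchy–Schwarz inequality and (7) finish the proof. ∎

## Appendix B: Proof of Lemma 5

We correct the error in stages, using fresh rows each time. This scheme is borrowed from Kim and Roche [10] and from the golfing method of Gross [11]. Here each stage splits the error into a part with small entries, which is kept, and a part with small spectral norm, which is passed on.

### A. One Stage

Let $\sqrt{(\log n)/n}\le\beta\le1/2$ and $u=2\sqrt{\log(1/\beta)}$. Define the norm
$$N(X)=\min_{X=X_1+X_2}\max\Big\{\frac{\|X_1\|_{\max}}u,\ \frac{\|X_2\|_2}{\beta\sqrt n}\Big\}.$$
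For $X=Z$, take $X_2=\eta_u(Z)$. Since $h(u)\le2\beta$, Lemma 4 gives $[N(Z)]_q\le C$, uniformly in $\beta$.

Let $U,V$ be independent $b\times n$ standard Gaussian matrices with $b\le n$, and put $\gamma=n/b$. For a fixed matrix $M$, not necessarily symmetric, set
$$F(U,V)=M-b^{-2}U^\top UMV^\top V.$$
Then $\mathbb EF=0$. By the product rule, the derivative has operator norm at most
$$\sigma=3b^{-2}\|M\|_2\max\{\|U\|_2,\|V\|_2\}^3$$
with respect to Frobenius norms. Gaussian norm bounds give $[\sigma]_q\le C\gamma^2\|M\|_2/\sqrt n$.

Given $(U,V)$, the derivative in an independent Gaussian direction has covariance at most $\sigma^2I$. Lemma 2 and (3) therefore give $[N(F)]_q\le C\gamma^2\|M\|_2/\sqrt n$. By (1), with probability at least $1-1/n$,
$$N(F)\le C_0\gamma^2\|M\|_2/\sqrt n,$$
where $C_0\ge1$ does not depend on $\beta$ or $b$.

Suppose that $\gamma\le(\log n)^3$. For large $n$ we may take $\beta=1/(2C_0\gamma^2)$. Then $u\le C\gamma$, and we obtain
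$$F=X+M',\qquad\|X\|_{\max}\le C\gamma^3\frac{\|M\|_2}{\sqrt n},\qquad\|M'\|_2\le\frac{\|M\|_2}2.\tag{8}$$
To make the choice measurable, take the admissible $M'$ of least Frobenius norm.

### B. Summing the Stages

Let $L=\lceil\log_2n\rceil$. For each $\ell\le L$, choose two row blocks $B_\ell,B'_\ell$ of $B$, each with $b_\ell=\lfloor k/(4\ell^2)\rfloor$ rows. All the blocks can be disjoint because $2\sum_\ell b_\ell<k$. For large $n$,
$$\gamma_\ell=n/b_\ell\le C_\theta\ell^2\le(\log n)^3.$$

Start with $M_1=M$ and put
$$E^{(\ell)}=(m/b_\ell)^2B_\ell M_\ell B_\ell'^\top.$$
Apply (8) conditionally on $M$ and the earlier blocks, with $U=\sqrt mB_\ell$ and $V=\sqrt mB'_\ell$. With probability at least $1-L/n$, this defines matrices satisfying
$$M_\ell-B_\ell^\top E^{(\ell)}B'_\ell=X_\ell+M_{\ell+1},\qquad\|M_{\ell+1}\|_2\le2^{-\ell}\|M\|_2$$
for all $\ell\le L$.

Let $E$ contain $E^{(\ell)}$ in the block indexed by the rows of $B_\ell$ and $B'_\ell$, and zeros elsewhere. These blocks occupy distinct rows and distinct columns. By Lemma 1(a),
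$$\|E\|_2\le C\max_\ell\gamma_\ell^22^{-\ell}\|M\|_2\le C_\theta\|M\|_2.$$
Telescoping gives $M-B^\top EB=\sum_\ell X_\ell+M_{L+1}$. Hence
$$\|M-B^\top EB\|_{\max}\le\Big(\frac{C_\theta}{\sqrt n}\sum_\ell\ell^62^{-\ell}+\frac1n\Big)\|M\|_2.$$
Since $M$ is symmetric, replacing $E$ by $(E+E^\top)/2$ preserves both bounds. ∎

## Appendix C: Proof of Theorem 1

Write $H=H_t$ and $E=E_t$.

### A. Proof of (5)

Lemma 4, (1) and Lemma 1(a) give, w.h.p.,
$$\|E\|_2\le C\|H\|_2,\qquad\|H\|_2\le Ch(t).$$
The range of $t$ ensures that $h(t)\le2/\sqrt{\log n}$. Thus $P_t$ is well defined and has the stated spread.

Fix $i\ne j$, and define
$$E^\circ=\sum_{k,l\notin\{i,j\}}H_{kl}\psi_k\psi_l^\top,\quad a_i=\sum_{k\notin\{i,j\}}H_{ik}\psi_k,\quad a_j=\sum_{k\notin\{i,j\}}H_{jk}\psi_k .$$
Expanding $E$ gives
$$\begin{aligned}\psi_i^\top E\psi_j={}&\langle E^\circ\psi_i,\psi_j\rangle+G_{ii}\langle a_i,\psi_j\rangle+G_{jj}\langle a_j,\psi_i\rangle\\&+G_{ij}\big(\langle a_i,\psi_i\rangle+\langle a_j,\psi_j\rangle\big)+H_{ij}(G_{ii}G_{jj}+G_{ij}^2).\end{aligned}$$
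On the event of Lemma 1(a), the vectors $E^\circ\psi_i$, $a_i$ and $a_j$ have length at most $C\|H\|_2$.

Each inner product in the first line has the form $\langle w,\psi\rangle$ with $w$ independent of $\psi$. Its modulus exceeds $\|w\|_2\sqrt{6(\log n)/m}$ with probability at most $2n^{-3}$. In the second line, use the bound on $\|G-I\|_{\max}$ and $|H_{ij}|\le\|H\|_2$. A union bound over the pairs shows that, w.h.p.,
$$\|\Psi^\top E\Psi-H\|_{\rm off}\le C\|H\|_2\sqrt{(\log n)/m}=O(1/\sqrt m).$$
Therefore $\|G^E\|_{\rm off}\le(t+C)/\sqrt m$. By (2), the diagonal entries of $G^E$ are $1+O(1/\sqrt{\log n})$. Since $t\le2\sqrt{\log n}$, this proves (5).

### B. Proof of (6)

Fix an integer $k_0>3/(\tau^2-2)$ and a number $0<\xi<\min\{1,\tau^2-2\}$. We claim that w.h.p. every set $\mathcal F$ of at most $k_0$ pairs of distinct indices, involving $p$ indices in total, satisfies
$$\sum_{e\in\mathcal F}g_e^2\le(2p+\xi)\log n.\tag{9}$$

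For a unit vector $a\in\mathbb R^{\mathcal F}$, the sum $\sum_ea_eg_e$ is $m^{-1/2}$ times a sum of $m$ i.i.d. centered variables. These have variance one and subexponential norm bounded in terms of $k_0$. Bernstein's inequality gives
$$\Pr\Big\{\sum_ea_eg_e>u\Big\}\le\exp\Big(-\frac{u^2}{2+C_{k_0}u/\sqrt m}\Big).$$
Apply this on a sufficiently fine net of the unit sphere, whose size does not depend on $n$. For large $n$, a given $\mathcal F$ violates (9) with probability at most $n^{-p-\xi/4}$. There are $O(n^p)$ such sets for each $p\le2k_0$, so the claim follows.

Join $i$ and $j$ when $|g_{ij}|>t$. By (9), this graph contains no tree with $k_0$ edges, since $k_0\tau^2>2(k_0+1)+\xi$. It contains no cycle of length $k\le k_0$, since $k\tau^2>2k+\xi$. So it is a forest whose components have fewer than $k_0$ edges.

Consider a component with $k\ge1$ edges, and put $b_e=|g_e|-t>0$. A tree is bipartite, so the corresponding block of $H$ has spectral norm at most $\|b\|_2/\sqrt m$. By (9) and $\tau^2>2$,
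$$(t+\|b\|_2)^2\le t^2+2t\|b\|_1+\|b\|_2^2=\sum_eg_e^2-(k-1)t^2\le(4+\xi)\log n.$$
As $\xi$ is arbitrary, w.h.p. $\|H\|_2\le(2-\tau+o(1))\sqrt{(\log n)/m}$.

The expected number of edges is $O(n^{2-\tau^2/2})$. So w.h.p. the set $V$ of non-isolated vertices has size at most $n^{1-(\tau^2-2)/4}$. Lemma 1(b) now gives
$$\|E\|_2\le\|\Psi_V\|_2^2\|H\|_2\le(1+o(1))\|H\|_2,$$
which proves (6). ∎

## Appendix D: Proof of Theorem 2

### A. Lower Bound

Apply Lemma 6 with $\xi=\varepsilon/2$ and $\alpha=\max\{\nu,n^{-1/2}\}$. Together with (2), it gives
$$\sqrt m\,\mu_\star(\nu)\ge\frac{2(1-\varepsilon/2)\sqrt{\log(1/\alpha)}-1}{(1+\nu)(1+o(1))}.$$
For small $\nu_0$, this is at least $1-\varepsilon$ times the second term of $\Lambda$.

Next, $|\psi_i^\top E\psi_j|\le\|E\|_2\|\psi_i\|_2\|\psi_j\|_2$ and (2) imply
$$\mu_\star(\nu)\ge\frac{\mu(\Psi)-\nu}{1+\nu}.$$
This is a crude form of the Wielandt inequality used in [1]. If the first term of $\Lambda$ is the larger one, then $\nu\le2\sqrt{(\log n)/m}$ and hence $\Lambda\ge\sqrt{\log n}$. Lemma 1(c) then gives $\sqrt m\,\mu_\star(\nu)\ge(1-o(1))\Lambda$.

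### B. Upper Bound for Larger Spread

Put $\theta=(\varepsilon/8)^2$. Split $\Psi$ into row blocks $B_1$ and $B_2$, with $m_1=m-\lceil\theta m\rceil$ and $m_2=\lceil\theta m\rceil$ rows. Let $t\le3\sqrt{\log n}$.

Apply Lemma 4 to $\sqrt{m/m_a}\,B_a$ for $a=1,2$, and rescale. This gives symmetric matrices $M_a$, depending only on $B_a$, such that w.h.p.
$$\|B_a^\top B_a-M_a\|_{\rm off}\le t\sqrt{m_a}/m,\qquad\|M_a\|_2\le C_\theta h(t).$$

Each block now cancels the excess of the other. Apply Lemma 5 to the independent pairs $(B_1,M_2)$ and $(B_2,M_1)$, and let $E$ be block diagonal with the two resulting matrices. Since $G=B_1^\top B_1+B_2^\top B_2$, there is $D=D(\varepsilon,\rho)\ge1$ such that w.h.p.
$$\|E\|_2\le Dh(t),\qquad\sqrt m\,\|G^E\|_{\rm off}\le(1+2\sqrt\theta)\,t+Dh(t).$$
Enlarge $D$ so that it also exceeds the constant in (5).

Suppose that $\nu\ge2D\sqrt{(\log n)/m}$. Then $\Lambda=2\sqrt{\log(1/\nu)}$. Choose $t=2\sqrt{\log(2D/\nu)}$, so that $Dh(t)\le\nu$. For small $\nu_0$ we have $t\le(1+\varepsilon/4)\Lambda$, and (2) gives
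$$\sqrt m\,\mu_\star(\nu)\le\frac{(1+\varepsilon/4)^2\Lambda+\nu}{(1-\nu)(1-o(1))}\le(1+\varepsilon)\Lambda.$$
If also $\nu\le1/\sqrt{\log n}$, this $t$ lies in the range of Theorem 1. By (5), $P_t$ then meets the same bound.

### C. Upper Bound for Smaller Spread

By passing to subsequences, it remains to treat the case $\nu\sqrt{m/\log n}\to a\in[0,2D]$. Here
$$\Lambda=(\max\{2-a,\sqrt2\}+o(1))\sqrt{\log n}.$$
If $a\le\varepsilon/2$, the identity suffices by Lemma 1(c).

Otherwise, take $\tau=\max\{2-a,\sqrt2\}+\varepsilon/2\in(\sqrt2,2)$ and $t=\tau\sqrt{\log n}$. Since $2-\tau\le a-\varepsilon/2$, (6) gives $\nu(P_t)\le\nu$ w.h.p. The coherence bound follows from (5). ∎

## Appendix E: Proof of Theorem 3

### A. Setting

Take $\nu_0$ small and $n$ large. Then $\Theta$ is large, and both values of $K$ are at most $\sqrt m$. Scale each preconditioner so that $P^\top P=I-E$ with $\|E\|_2\le\nu$.

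By Lemma 1(b), w.h.p. all the matrices $\Phi=P\Psi$ simultaneously have isometry constant at most $\delta=2\nu_0$ at order $\lceil(s+2)\sqrt m\rceil$. In particular, for $|\mathcal S|\le sK$ and $i\notin\mathcal S$,
$$1-\delta\le\|\mathcal P_{\mathcal S}^\perp\phi_i\|_2^2\le1+\delta.\tag{10}$$

### B. Choice of Preconditioner for Part i)

Let $\omega$ be the maximum of $\|\Phi_U^\top\Phi_J\|_2/\sqrt s$ over disjoint sets with $|U|=s$ and $|J|\le K$. We first find $P$ such that
$$\omega\sqrt K\le1-3\varepsilon/4.\tag{11}$$

If $\nu\ge n^{-1/(4s)}$, then $\Lambda=\sqrt\Theta$. Use Theorem 2 with accuracy $\varepsilon/8$. Since $\omega\le\sqrt K(1+\delta)\mu(\Phi)$, inequality (11) holds for small $\nu_0$.

If $\nu<n^{-1/(4s)}$, take $P=I$. For fixed $U$ and $J$ with $|J|=K$, project the columns in $J$ onto the span of $\Psi_U$. This shows that
$$m\|\Psi_U^\top\Psi_J\|_F^2\le\|\Psi_U\|_2^2\,X,$$
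where $X$ is chi-square with $sK$ degrees of freedom. For $0<\zeta<1$, Chernoff's bound gives
$$\Pr\{X>u\}\le\zeta^{-sK/2}e^{-(1-\zeta)u/2}.$$
Since $K=n^{1/2+o(1)}$, the number of pairs $(U,J)$ is at most
$$n^s(en/K)^K=\exp\big((\tfrac12+o(1))K\log n\big).$$
Take $\zeta=1/\log n$. A union bound and Lemma 1(b) give $\omega^2\le(1+o(1))K(\log n)/(sm)$ w.h.p. This implies (11).

### C. Success of Each Iteration

We compare correct and incorrect scores, as in [1], [2]. Suppose that all iterations so far have succeeded and that $T'=T\setminus\mathcal S$ is nonempty. Then $|\mathcal S|\le sK$. The signal part of the residual is
$$r=\mathcal P_{\mathcal S}^\perp\Phi x=\Phi_{T'}x_{T'}-\Phi_{\mathcal S}w,\qquad w=\Phi_{\mathcal S}^\dagger\Phi_{T'}x_{T'}.$$
The isometry bound gives $\|w\|_2\le\frac\delta{1-\delta}\|x_{T'}\|_2$.

Put $a=\|x_{T'}\|_2/\sqrt{|T'|}$. We have $\langle\Phi_{T'}^\top r,x_{T'}\rangle=\|r\|_2^2\ge(1-\delta)\|x_{T'}\|_2^2$. Hence
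$$\max_{i\in T'}|\langle\phi_i,r\rangle|\ge(1-\delta)a.$$

Let $U$ consist of $s$ indices outside $T\cup\mathcal S$. Split $\mathcal S$ into $s$ sets of size at most $K$. Then (11) gives
$$\min_{j\in U}|\langle\phi_j,r\rangle|\le\frac{\|\Phi_U^\top r\|_2}{\sqrt s}\le\omega\big(\|x_{T'}\|_2+\sqrt s\|w\|_2\big)\le\Big(1-\frac{3\varepsilon}4\Big)\Big(1+\frac{\sqrt s\,\delta}{1-\delta}\Big)a.$$

By (10), for small $\nu_0$ the best noiseless score in $T'$ exceeds the least noiseless score in $U$ by at least $\varepsilon a/2$. Noise changes each score by at most
$$\|Pv\|_2\le\sqrt{1+\nu_0}\,\varepsilon a/5<\varepsilon a/4.$$
So $U$ cannot be the selected set, and the iteration succeeds.

After at most $K$ iterations, the selected columns include $T$ and are linearly independent. If $v=0$, least squares therefore returns $x$. This proves part i).

### D. Proof of Part ii)

Apply Lemma 6 with $\xi=\varepsilon/4$ and $\alpha=\max\{\nu,n^{-1/(4s)}\}$. Then $t=(1-\xi)\sqrt\Theta$ and $Kt/\sqrt m\ge1+\varepsilon/2$. On the event of that lemma, fix any admissible $P$.

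In each row $i$, at least $d=\lceil n\alpha^{2-2\xi}/2\rceil$ off-diagonal entries satisfy (4) and have a common sign $\sigma_i$. Count the $s$-element subsets of these positions. Some set $U$ occurs in at least
$$n\binom ds\Big/\binom ns\ge c_s\,n\alpha^{2s(1-\xi)}\ge c_s\,n^{(1+\xi)/2}\ge K$$
rows. Let $T$ index $K$ of these rows. It is disjoint from $U$.

Following Tropp's converse construction [13], take $x$ supported on $T$ with
$$x_T=(\Phi_T^\top\Phi_T)^{-1}\sigma_T.$$
Then $y=\Phi x$ satisfies $|\langle\phi_i,y\rangle|=1$ for all $i\in T$.

For $j\in U$, put $b=\Phi_T^\top\phi_j$. By (4),
$$\langle b,\sigma_T\rangle\ge K(t-1)/\sqrt m,\qquad\|b\|_2\le(t+2)\sqrt{K/m}.$$
Since $\|(\Phi_T^\top\Phi_T)^{-1}-I\|_2\le\delta/(1-\delta)$, we obtain
$$\langle\phi_j,y\rangle\ge\frac{Kt}{\sqrt m}\Big(1-\frac1t-\frac\delta{1-\delta}\cdot\frac{t+2}t\Big)>\sqrt{\frac{1+\delta}{1-\delta}}$$
for small $\nu_0$ and large $n$.

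By (10), each of the $s$ indices in $U$ strictly outscores every index in $T$. The first iteration therefore misses $T$. A small perturbation of $x_T$ makes all $K$ entries nonzero and preserves the strict inequalities. ∎

## References

[1] Z. Tong, J. Wang, and S. Han, "Preconditioned multiple orthogonal least squares and applications in ghost imaging via sparsity constraint," arXiv:1910.04926, 2019.

[2] J. Wang and P. Li, "Recovery of sparse signals using multiple orthogonal least squares," *IEEE Trans. Signal Process.*, vol. 65, 2017.

[3] M. Elad, "Optimized projections for compressed sensing," *IEEE Trans. Signal Process.*, vol. 55, 2007.

[4] C. Lu, H. Li, and Z. Lin, "Optimized projections for compressed sensing via direct mutual coherence minimization," arXiv:1508.03117.

[5] Y. Chen and J. Peng, "Improved mutual coherence of some random overcomplete dictionaries for sparse representation," arXiv:1411.1520.

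[6] P. Sasmal, P. Theeda, P. Jampana, and C. S. Sastry, "Nullspace property for optimality of minimum frame angle under invertible linear operators," arXiv:1604.06615.

[7] T. T. Cai and T. Jiang, "Limiting laws of coherence of random matrices with applications to testing covariance structure and construction of compressed sensing matrices," *Ann. Statist.*, vol. 39, 2011.

[8] Y. Deshpande and A. Montanari, "Sparse PCA via covariance thresholding," *J. Mach. Learn. Res.*, vol. 17, 2016.

[9] Z. Fan and A. Montanari, "The spectral norm of random inner-product kernel matrices," *Probab. Theory Related Fields*, vol. 173, 2019.

[10] J. H. Kim and J. R. Roche, "Covering cubes by random half cubes, with applications to binary neural networks," *J. Comput. System Sci.*, vol. 56, 1998.

[11] D. Gross, "Recovering low-rank matrices from few coefficients in any basis," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

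[12] H. Rauhut, "On the impossibility of uniform sparse reconstruction using greedy methods," *Sampl. Theory Signal Image Process.*, vol. 7, 2008.

[13] J. A. Tropp, "Greed is good: Algorithmic results for sparse approximation," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[14] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[15] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Lecture Notes in Math., vol. 1206. Springer, 1986.

[16] A. S. Bandeira and R. van Handel, "Sharp nonasymptotic bounds on the norm of random matrices with independent entries," *Ann. Probab.*, vol. 44, 2016.
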